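# Policy iteration for single-input discounted LQ problems: stable iterations force bounded suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for policy iteration (PI) with a discounted cost are obtained by waiting until the policies are nearly optimal. We ask whether this implication has a converse, and prove one for single-input linear systems with quadratic costs. Suppose that three consecutive policies are stabilizing, or that two consecutive policies and the optimal one are. Then, from rest and under any input disturbance, the first of them costs at most $\overline\Gamma(\gamma)$ times as much as the optimal policy. This factor depends only on the discount factor $\gamma$, and not on the dimension, the plant or the weights. Its best value is $1+(4+o(1))\sqrt\gamma\ln(1/\gamma)$ as $\gamma\to0$ and $\exp\exp\big((\pi^2+o(1))/(1-\gamma)\big)$ as $\gamma\to1$. If all the policies are stabilizing, it can be replaced by $\exp(C(1-\gamma)^{-4})$. Hence PI must generate a destabilizing policy whenever it starts far enough from the optimum. No such bound holds with two inputs or without discount.

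## I. Introduction

For undiscounted costs, policy iteration (PI) is recursively stabilizing: under detectability conditions, a stabilizing policy is always followed by another one, however poor its performance. This was proved for linear quadratic (LQ) problems in [2] and holds for broad classes of nonlinear systems [3]. With a discount, even the optimal policy may fail to be stabilizing [4]. When it is stabilizing, de Brusse, Granzotto, Postoyan and Nešić [1] give conditions under which PI produces stabilizing policies after finitely many iterations. They first bound the distance to optimality and then deduce stability.

Other works give stability guarantees for value iteration with a stopping criterion [5], enforce stability by damping the improvement step [6], or increase the discount factor along the iterations [7]. These results on iterative algorithms are sufficient conditions. They leave open whether the detour through near-optimality in [1] is needed. Can discounted PI pass through stabilizing policies while it is still arbitrarily far from the optimum? We are not aware of earlier work on this question.

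We show that, for single-input LQ problems, it cannot. We measure suboptimality by the worst ratio between the costs of a policy and of the optimal policy under the same input disturbance. Three consecutive stabilizing policies force this ratio below a threshold that depends on $\gamma$ alone, and two do not. We find the asymptotics of the best threshold at both ends of $(0,1)$, with exact leading constants. We then prove that a long run of stabilizing policies lowers the threshold from doubly to singly exponential in $1/(1-\gamma)$. Recursive stability therefore fails for *every* single-input problem and *every* initial gain beyond this threshold. A local version of the first bound holds for smooth nonlinear systems.

The proofs use complex analysis. The closed-loop characteristic polynomials follow a normalized form of Wilson's iteration for spectral factorization [8]; see [9] for connections among algorithms of this type. Stability says that these polynomials have no zeros in a disc of radius larger than one. One step of PI then becomes a linear relation between zero-free functions, which is the setting of the Picard-type theorems of Bloch [10] and Cartan [11]. We need an estimate that is uniform in $\gamma$. We obtain it by combining the potential-theoretic approach to Picard's theorem of Eremenko and Sodin [12] and Lewis [13] with a rescaling in the manner of Zalcman [14].

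Sections II–IV give the setting, the problem and the assumptions. Section V states the results, Section VI gives examples and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Notation

We write $\jmath$ for the imaginary unit, $\rho(\cdot)$ for the spectral radius, $\mathbb T$ for the unit circle and $\langle\varphi\rangle$ for the mean of $\varphi$ on $\mathbb T$. For $\varphi(z)=\sum_kc_kz^k$, let $[\varphi]_+:=\sum_{k\ge0}c_kz^k$ and $\varphi^\sharp(z):=\varphi(1/z)$. When the $c_k$ are real, $\varphi^\sharp=\overline\varphi$ on $\mathbb T$. Given $\gamma\in(0,1)$, let

$$\tau:=\frac1{1-\gamma},\quad \eta:=\frac12\ln\frac1\gamma,\quad \mathbb D_\eta:=\{|z|<e^\eta\},\quad \mathbb A_\eta:=\{e^{-\eta}<|z|<e^\eta\}.$$

We have $1/(2\eta)\le\tau$, and $2\eta\tau\to1$ as $\gamma\to1$. The letter $C$ denotes positive absolute constants, which may change from line to line.

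We use two classical inequalities.

- *Carathéodory:* if $\varphi$ is holomorphic in the unit disc and $\varphi(0)=0$, then $|\varphi'(0)|\le2\sup\operatorname{Re}\varphi$.
- *Szegő* [16]: a polynomial $q$ of degree at most $D$ satisfies $\max_{\mathbb T}|q'|\le D\max_{\mathbb T}|\operatorname{Im}q|$.

### B. Plant Model and Cost Function

The plant and the cost are

$$x(k+1)=Ax(k)+Bu(k),\qquad \sum_{k\ge0}\gamma^k\ell(x(k),u(k)),\tag{1}$$

where $x\in\mathbb R^n$, the input $u\in\mathbb R$ is scalar and $\ell(x,u)=x^\top Qx+Ru^2$. A gain $K$ is *stabilizing* if $\rho(A+BK)<1$, *weakly stabilizing* if $\rho(A+BK)\le1$ and *destabilizing* if $\rho(A+BK)>1$.

## III. Problem Statement

### A. Policy Iteration

Starting from $K^0$, PI computes the cost $V^i(x)=x^\top P^ix$ of the policy $u=K^ix$ and then improves the gain:

$$\begin{aligned}P^i&=Q+(K^i)^\top RK^i+\gamma(A+BK^i)^\top P^i(A+BK^i),\\ K^{i+1}&=-\gamma r_i^{-1}B^\top P^iA,\qquad r_i:=R+\gamma B^\top P^iB.\end{aligned}\tag{2}$$

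The corresponding optimal objects are $K^\star$, $P^\star$, $V^\star$ and $r_\star$.

### B. Objectives

For a finitely supported real sequence $d$, let $J(K,d)$ be the cost (1) when $x(0)=0$ and $u(k)=Kx(k)+d(k)$. The *suboptimality ratio* of $K^i$ is

$$\Gamma^i:=\sup_{d\ne0}\frac{J(K^i,d)}{J(K^\star,d)}.$$

It does not depend on the state coordinates. Taking an impulse for $d$ gives $\Gamma^i\ge r_i/r_\star\ge1$. We want to bound $\Gamma^0$ knowing only $\gamma$ and which gains are stabilizing. Since PI can be restarted, such a bound applies at any iteration.

*Remark 1:* The pointwise ratio $V^0/V^\star$ admits no such bound. For $n=1$, $A=0$, $B=R=1$ and $K^0=1/2$, all the gains are stabilizing, while $V^0/V^\star\to\infty$ as $Q\to0$. The ratio $\Gamma^0$ also counts the effort spent in moving the state away from the origin. □

## IV. Standing Assumptions

*Standing Assumption 1 (SA1):* $Q\succeq0$, $R>0$ and $(\sqrt\gamma A,Q)$ is detectable. □

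*Standing Assumption 2 (SA2):* $\sqrt\gamma\,\rho(A+BK^0)<1$. □

Under SA1, SA2 means that the initial cost is finite. The theory of the undiscounted problem for $(\sqrt\gamma A,\sqrt\gamma B)$ gives the following facts [2], [15]. Iteration (2) is well defined, $K^i\to K^\star$, and $\sqrt\gamma\,\rho(A+BK^l)<1$ for every $l\in\mathbb Z_{\ge0}\cup\{\star\}$.

## V. Main Results

### A. Near-optimality

For $l\in\mathbb Z_{\ge0}\cup\{\star\}$, let $p_l(z):=\det\big(I-z\sqrt\gamma(A+BK^l)\big)$. This real polynomial equals $1$ at $0$ and has no zeros in the closed unit disc. The gain $K^l$ is weakly stabilizing if and only if $p_l$ has no zeros in $\mathbb D_\eta$. It is stabilizing if and only if $p_l$ has none in $\overline{\mathbb D}_\eta$. Define

$$g_i:=\frac{p_{i+1}}{p_i},\quad \omega_i:=1-\frac1{g_i},\quad \mu_i:=g_i+g_i^\sharp-1,\quad Z_i:=\frac{\mu_i}{g_ig_i^\sharp}=1-\omega_i\omega_i^\sharp .$$

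The next lemma describes PI in these terms. Up to normalization, item (ii) is the iteration of [8].

*Lemma 1:* For every $i\ge0$, the following holds.

(i) $\mu_i=(r_\star/r_i)\,p_\star p_\star^\sharp/(p_ip_i^\sharp)$ and $\langle\mu_i\rangle=1$.

(ii) $g_i=[\mu_i]_+$ and $\mu_{i+1}=Z_i/\langle Z_i\rangle$.

(iii) For $|z|\le1$, $\operatorname{Re}g_i(z)>1/2$ and $|\omega_i(z)|\le|z|$.

(iv) $\Gamma^i=\max_{\mathbb T}|p_\star/p_i|^2$, so that $\ln\Gamma^i=\max_{\mathbb T}\ln\mu_i-\langle\ln\mu_i\rangle$. □

*Proof:* Let $d_l:=u-K^lx$. Completing the square in $u$ gives

$$\begin{aligned}\ell(x,u)+\gamma V^\star(Ax+Bu)-V^\star(x)&=r_\star d_\star^2,\\ \ell(x,u)+\gamma V^i(Ax+Bu)-V^i(x)&=r_i(2d_{i+1}d_i-d_i^2).\end{aligned}$$

Sum these identities with weights $\gamma^k$ along the solution defining $J(K^i,d)$, on which $d_i=d$. The value functions telescope to zero. With $\hat d(z):=\sum_k\gamma^{k/2}d(k)z^k$, the matrix determinant lemma gives $\hat d_l=(p_l/p_i)\hat d$. By Parseval's identity,

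$$J(K^i,d)=r_\star\big\langle|p_\star/p_i|^2|\hat d|^2\big\rangle=r_i\big\langle\mu_i|\hat d|^2\big\rangle .$$

In the same way, $J(K^\star,d)=r_\star\langle|\hat d|^2\rangle$. By the Fejér–Riesz theorem, $|\hat d|^2$ ranges over all nonnegative even trigonometric polynomials. This proves (i) and (iv), because $g_i(0)=1$ and $\langle\ln|p_l|\rangle=0$. Item (ii) follows from (i) and the definitions. Finally, $2\operatorname{Re}g_i-1=\mu_i>0$ on $\mathbb T$, so the minimum principle and Schwarz's lemma give (iii). ■

We are interested in the following property.

**(S)** $K^0$, $K^1$ and at least one of $K^2$, $K^\star$ are weakly stabilizing.

The key estimate says that, under (S), a step of PI changes the characteristic polynomial by a bounded factor, whatever its degree. We take $\log g_0(0)=0$.

*Proposition 1:* Under (S), $|\log g_0(z)|\le C(1+\eta)y^{-3}$ for all $y>0$ and $|z|\le e^{\eta-y}$. □

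This leads to the converse result.

*Theorem 1:* Under (S), $\ln\Gamma^0\le C\tau^5e^{\pi^2\tau}$. □

The bound involves none of $n,A,B,Q,R,K^0$. When (S) holds through $K^2$, nothing is required of the optimal policy. By contrast, if only $K^0$ and $K^\star$ are known to be stabilizing, then $\Gamma^0$ can grow exponentially with $n$, see Section VI-A.

Let $\overline\Gamma(\gamma)$ be the supremum of $\Gamma^0$ over all dimensions and all data satisfying SA1, SA2 and (S). For $N\ge1$, let $\underline\Gamma_N(\gamma)\le\overline\Gamma(\gamma)$ be the supremum over those data for which $\rho(A)<1$ and $K^\star,K^0,\dots,K^N$ are all stabilizing.

*Theorem 2:* Fix $N\ge1$ and let $\Gamma$ be either $\overline\Gamma$ or $\underline\Gamma_N$.

(i) As $\gamma\to0$, $\ \Gamma(\gamma)=1+(4+o(1))\sqrt\gamma\,\ln(1/\gamma)$.

(ii) As $\gamma\to1$, $\ \ln\ln\Gamma(\gamma)=\dfrac{\pi^2+o(1)}{1-\gamma}$. □

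For small $\gamma$, property (S) thus certifies that $K^0$ is almost optimal. For $\gamma$ near $1$, the double exponential in Theorem 1 and its constant $\pi^2$ are exact. They remain so for any fixed number of stabilizing iterations.

### B. Stability

One exponential disappears when stability lasts for polynomially many iterations.

*Theorem 3:* If $K^\star$ and $K^0,\dots,K^{\lceil\tau^4\rceil}$ are weakly stabilizing, then

$$\ln\Gamma^0\le C\tau^3\ln^7(2\tau).\tag{3}$$

In particular, (3) holds whenever all the gains $K^i$ are weakly stabilizing. □

The second statement follows from the first because $K^i\to K^\star$. We deduce a test for the loss of stability. It uses the scalar $(K^0-K^\star)B$, which is the difference between the sums of the initial and the optimal closed-loop poles.

*Corollary 1:* Let $t:=\sqrt\gamma\,|(K^0-K^\star)B|$.

(i) If $t$ exceeds the right-hand side of (3), then some $K^i$ is destabilizing.

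(ii) For every integer $0\le i<t-\ln\overline\Gamma(\gamma)$, one of $K^i,K^{i+1},K^{i+2}$ is destabilizing. If $K^\star$ is weakly stabilizing, then one of $K^i,K^{i+1}$ is. □

*Proof:* Let $\varphi_i:=\log(p_\star/p_i)$, so that $|\varphi_0'(0)|=t$. By Lemma 1(iii), $|\varphi_i'(0)-\varphi_{i+1}'(0)|=|\omega_i'(0)|\le1$. Carathéodory's inequality and Lemma 1(iv) give $\ln\Gamma^i\ge|\varphi_i'(0)|\ge t-i$. Item (i) follows from Theorem 3, and item (ii) from the definition of $\overline\Gamma$. ■

Theorem 1 also constrains the nonlinear iteration of [1]. Consider $x(k+1)=f(x(k),u(k))$ with an unconstrained scalar input, where $f$ is $C^1$ near the origin and $f(0,0)=0$. Let the stage cost be nonnegative, with $\ell(x,u)=x^\top Qx+Ru^2+o(|x|^2+u^2)$, $Q\succ0$ and $R>0$.

*Corollary 2:* Let $h^0,h^1,h^2$ be consecutive policies of PI and let $h^\star$ be optimal. Suppose that these policies vanish at $0$ and are $C^1$ near $0$, and that their costs are $C^2$ near $0$. If the origin is Lyapunov stable under $h^0$, $h^1$ and one of $h^2,h^\star$, then

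$$\lim_{u\to0}\frac{\ell(0,u)+\gamma V^0(f(0,u))}{\ell(0,u)+\gamma V^\star(f(0,u))}\le\overline\Gamma(\gamma).\qquad\square$$

*Proof:* Let $(A,B)$ and $K^l$ be the derivatives of $f$ and $h^l$ at the origin. Each cost is nonnegative and vanishes at $0$, so $V^l(x)=x^\top P^lx+o(|x|^2)$ with $P^l\succeq0$. Expanding the evaluation equation gives the first line of (2). As $Q\succ0$, this implies $\sqrt\gamma\rho(A+BK^l)<1$.

In the improvement step at the state $\epsilon x$, compare the minimizer with the input $\epsilon u$, divide by $\epsilon^2$ and let $\epsilon\to0$. This gives the second line of (2). Likewise, $K^\star$ is a fixed point of (2), hence optimal for the linearization. Lyapunov stability implies (S), and the limit equals $r_0/r_\star\le\Gamma^0$. ■

## VI. Examples

We use the following *standard realization*. Let $p$ be a real polynomial with $p(0)=1$ and no zeros in the closed unit disc. Choose a controllable pair $(A,B)$ with $\det(I-z\sqrt\gamma A)=p(z)$, take $Q=0$ and $R=1$, and let $K^0$ be the deadbeat gain. Then SA1 and SA2 hold, $K^\star=0$, $p_\star=p$ and $p_0=1$. By continuity, strict inequalities involving $K^\star$ and finitely many iterates persist when $Q$ is a small positive multiple of the identity.

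### A. Chain of Stable Lags

Take $p(z)=(1-\sqrt\gamma az)^n$ with $a\in(0,1)$, so that the plant is a chain of $n$ lags with pole $a$. The open loop, the initial closed loop and the optimal closed loop are all exponentially stable. The assumptions of [1] hold for any $\gamma\in(0,1)$, since $K^0$ is stabilizing and $V^\star=0$.

Here $\Gamma^0=(1+\sqrt\gamma a)^{2n}$ and $t=\sqrt\gamma an$. By Corollary 1, at least one of every two consecutive gains is destabilizing up to iteration $\sqrt\gamma an-\ln\overline\Gamma(\gamma)$. For $\gamma=1$, all the gains are stabilizing [2], although $\Gamma^0=(1+a)^{2n}$ is unbounded. The discount is therefore essential.

### B. Two Stabilizing Policies Are Not Enough

Fix $\gamma$ and $s\in(0,1)$. Let $q$ be a Taylor polynomial of $-\log(1-sz)$ and let $g$ be a Taylor polynomial of $e^q$. For suitably large degrees, $g$ has no zeros in $\overline{\mathbb D}_\eta$, and $2\operatorname{Re}g-1$ is arbitrarily close to $(1-s^2)/|1-sz|^2$ on $\mathbb T$.

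By the Fejér–Riesz theorem, $2\operatorname{Re}g-1$ is proportional to $|p|^2$ for some $p$ as above. Its standard realization has $p_1=g$. Thus $K^0$ and $K^1$ are stabilizing, while $\Gamma^0$ is arbitrarily close to $(1-s)^{-2}$, which is unbounded.

### C. Two Inputs

Take $A=0$, $B=Q=R=I_2$ and $K^0=\begin{pmatrix}0&M\\0&0\end{pmatrix}$. Then $K^i=K^\star=0$ for $i\ge1$, and all the gains are stabilizing. An impulse on the second input gives $\Gamma^0\ge\gamma M^2/(1+\gamma)$, which is unbounded.

## VII. Conclusion

For single-input discounted LQ problems, PI can keep the closed loop stable only within a bounded factor of the optimum. This factor depends on the discount alone, and we have found its leading asymptotics for any fixed number of stabilizing iterations.

The absolute constants $C$ come from a compactness argument and have not been computed. For $\gamma$ close to $1$, the bounds are informative only in high dimension. We do not know whether the order in (3) is optimal, nor whether another measure of suboptimality yields a converse for several inputs.

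## Appendix

### A. Proof of Proposition 1

The next lemma adapts the method of [12], [13].

*Lemma 2:* Let $\Omega$ be a plane domain. Consider a sequence of numbers $M\to\infty$ and of identities $aU-W=b$ between holomorphic functions, with $U$ and $W$ zero-free. Suppose that each compact subset of $\Omega$ eventually lies in their domain. If $M^{-1}\ln|a|\to0$ and $M^{-1}\ln|b|\to0$ in $L^1_{\rm loc}(\Omega)$, and $M^{-1}\ln|U|\to v$ locally uniformly, then $v$ does not take both signs.

*Proof:* Passing to a subsequence, the first two limits hold almost everywhere. By the sub-mean value inequality, both sequences are locally bounded above. Hence so are the harmonic functions $M^{-1}\ln|W|$.

Suppose that $v>0$ on some open set. There $M^{-1}\ln|W|\to v$ almost everywhere. By Harnack's theorem, a subsequence of $M^{-1}\ln|W|$ converges locally uniformly on $\Omega$ to a harmonic function, which equals $v$ by the identity principle. If also $v<0$ on some open set, then $\limsup M^{-1}\ln|aU-W|<0$ almost everywhere on that set. This contradicts the assumption on $b$. ■

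*Step 1: the identity.* Let $U:=1/g_0$ and $a:=\omega_0^\sharp$. The definition of $Z_0$ gives $aU-Z_0=a-1$.

If $K^\star$ is weakly stabilizing, set $W:=Z_0$ and $b:=a-1$. Otherwise $K^2$ is weakly stabilizing. Lemma 1(ii) gives $Z_0=\lambda(g_1+g_1^\sharp-1)$ with $\lambda:=\langle Z_0\rangle$, and we set $W:=\lambda g_1$ and $b:=a-1+\lambda(g_1^\sharp-1)$. In both cases,

$$aU-W=b\quad\text{on }1<|z|<e^\eta,\tag{4}$$

where all four functions are holomorphic and $U,W$ are zero-free.

On $\mathbb T$ we have $0<Z_0\le1$, and $\lambda(g_1-1)$ is the part of $Z_0$ with positive powers. Hence $b^\sharp$ is holomorphic in the closed unit disc, with

$$b^\sharp(0)=-1,\qquad\langle|b^\sharp|^2\rangle^{1/2}\le3.\tag{5}$$

On every centered circle of radius at least $1$, the mean of $\ln|b|$ is therefore nonnegative and that of $\ln^+|b|$ is at most $3$. So the mean of $\big|\ln|b|\big|$ is at most $6$.

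*Step 2: choice of a scale.* Let $m(y):=\max_{|z|=e^{\eta-y}}|\log g_0(z)|$. Since $g_0$ is rational, $m(y)=O(\ln(1/y))$ as $y\to0$. Also, $m(y)=O(e^{-y})$ as $y\to\infty$. Thus $y^3m(y)$ attains its maximum $\Lambda$ at some $y_0>0$.

Suppose that the proposition is false. Then $\Lambda/(1+\eta)\to\infty$ along a sequence of problems satisfying (S), in which $\eta$ may vary. Put $M:=m(y_0)=\Lambda y_0^{-3}$.

By Hadamard's three-circles theorem, $\ln m$ is convex. It lies below $\ln\Lambda-3\ln y$ and touches this function at $y_0$. Its supporting line at $y_0$ therefore has slope $-3/y_0$, that is,

$$m(y)\ge Me^{-3(y-y_0)/y_0}\qquad\text{for all }y>0.\tag{6}$$

Letting $y\to\infty$ gives $y_0\le3$, so $M\to\infty$. For $|z|<1$, Lemma 1(iii) gives

$$|\log g_0(z)|\le-\ln(1-|\omega_0(z)|)\le-\ln(1-|z|).\tag{7}$$

In particular, $m(\eta+y_0)\le1/y_0$. With (6), this yields $e^{3\eta/y_0}\ge\Lambda/9$, and hence $\eta/y_0\to\infty$.

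*Step 3: a lower bound on $a$.* By (6) at $y=2\eta$ and (7), there is eventually a point $z_1$ with $|z_1|=e^{-\eta}$ and $-\ln|\omega_0(z_1)|\le7\eta/y_0$. The function $-\ln|\omega_0|$ is nonnegative and superharmonic in the unit disc. For $0<y<\eta$, the Poisson kernel of the circle of radius $e^{y-\eta}$ at $z_1$ is at least $\tanh(y/2)$. Therefore the mean of $\big|\ln|a|\big|$ on $|z|=e^{\eta-y}$ is at most $7(\eta/y_0)\coth(y/2)$.

*Step 4: rescaling.* Let $m(y_0)$ be attained at the argument $\theta_0$. Substitute $z=\exp(\eta+\jmath\theta_0+\jmath y_0\zeta)$, with $\zeta$ in the upper half-plane $\Omega$. Since $\eta/y_0\to\infty$, identity (4) eventually holds near any compact set $E\subset\Omega$.

As $y_0\le3$, each horizontal slice of $E$ winds a bounded number of times around a circle. Steps 1 and 3 then give, for a constant $C_E$ depending only on $E$,

$$\iint_E\Big(\big|\ln|a|\big|+\big|\ln|b|\big|\Big)\le\frac{C_E}{y_0}\Big(\frac\eta{y_0^2}+1\Big)\le\frac{9C_E(1+\eta)}{\Lambda}\,M=o(M).$$

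The functions $-M^{-1}\log g_0$ are bounded in modulus by $(\operatorname{Im}\zeta)^{-3}$ and have modulus $1$ at $\zeta=\jmath$. A subsequence converges locally uniformly to a holomorphic function $\Phi$ with the same two properties, so $\Phi$ is not constant.

By Lemma 2, $\operatorname{Re}\Phi$ does not take both signs, and so it never vanishes. Harnack's inequality in $\Omega$ gives $|\operatorname{Re}\Phi(\jmath s)|\ge|\operatorname{Re}\Phi(\jmath)|/s$ for $s\ge1$. This contradicts $|\Phi(\jmath s)|\le s^{-3}$. ■

### B. Proof of Theorem 1

The function $\mu_0$ may have zeros in $\mathbb A_\eta$, so we use an integrated Harnack inequality.

*Lemma 3:* Let $\varphi$ be holomorphic in $|\operatorname{Im}w|<\pi/2$, with $|\varphi|\le1$ and $\varphi(0)\ne0$. Then $v:=-\ln|\varphi|$ satisfies $\int_{-X}^Xv(x)\,dx\le\frac{\pi^2}2e^Xv(0)$ for all $X>0$.

*Proof:* By the Blaschke factorization, $v$ is the sum of a nonnegative harmonic function and of the Green functions of the zeros of $\varphi$. We treat each term separately. By Harnack's inequality, the harmonic term at $x$ is at most $e^{|x|}$ times its value at $0$, which suffices.

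The Green function with pole $x_1+\jmath y_1$ equals

$$G(x)=\operatorname{artanh}\frac{\cos y_1}{\cosh(x-x_1)}$$

on the real axis. Thus $G(0)\ge e^{-|x_1|}\cos y_1$. By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$G(x)\le\cos y_1\operatorname{artanh}\frac1{\cosh(x-x_1)}=2\cos y_1\sum_{k=1,3,5,\dots}\frac{e^{-k|x-x_1|}}k .$$

Integrating, separately for $|x_1|\le X$ and $|x_1|>X$, gives $\int_{-X}^XG\le\frac{\pi^2}2e^{X-|x_1|}\cos y_1$. ■

Let $\eta':=\eta/(1+\eta)$. Proposition 1 and $\mu_0=g_0+g_0^\sharp-1$ give

$$\ln|\mu_0|\le\Pi:=\ln3+C(1+\eta)^4\eta^{-6}\quad\text{on }\mathbb A_{\eta'}.$$

Choose $\theta_0$ with $\mu_0(e^{\jmath\theta_0})\ge1$. Apply Lemma 3 to $\varphi(w)=e^{-\Pi}\mu_0(e^{\jmath\theta_0+2\jmath\eta'w/\pi})$ with $X=\pi^2/(2\eta')$, so that $[-X,X]$ covers $\mathbb T$ once. By Lemma 1(iv),

$$\ln\Gamma^0\le\langle\Pi-\ln\mu_0\rangle\le\tfrac12\eta'\,\Pi\,e^X.$$

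Finally, $1/(2\eta)\le\tau$ gives $\eta'\Pi\le C\tau^5$ and $X\le\pi^2\tau+\pi^2/2$. ■

### C. Proof of Theorem 2

Let $\mathcal M$ be the set of functions $\mu=\mu^\sharp$ that are holomorphic and zero-free near $\overline{\mathbb A}_\eta$, positive on $\mathbb T$ and of mean $1$. When $g:=[\mu]_+$ has no zeros in $\overline{\mathbb D}_\eta$, define $\mathcal T\mu\in\mathcal M$ as $\mu/(gg^\sharp)$ divided by its mean. Write $\mathcal E(\mu):=\max_{\mathbb T}\ln\mu-\langle\ln\mu\rangle$.

*Lemma 4:* If $\mu\in\mathcal M$ and $\mathcal T^N\mu$ is defined, then $\ln\underline\Gamma_N(\gamma)\ge\mathcal E(\mu)$.

*Proof:* As $\mu>0$ on $\mathbb T$, $\log\mu$ is single-valued near $\overline{\mathbb A}_\eta$. Splitting its Laurent series shows that $\mu$ is proportional to $\varphi\varphi^\sharp$, where $\varphi$ has real coefficients, $\varphi(0)=1$, and $\varphi$ is holomorphic and zero-free near $\overline{\mathbb D}_\eta$.

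Take the standard realizations of the Taylor polynomials of $\varphi$. For large degrees, $\rho(A)<1$, the gains $K^0$ and $K^\star$ are stabilizing, and $\mu_0\to\mu$ uniformly on $\overline{\mathbb A}_\eta$.

Suppose that $\mu_i\to\mathcal T^i\mu$ uniformly on $\overline{\mathbb A}_\eta$, with $i<N$. Then $g_i\to[\mathcal T^i\mu]_+$ uniformly on $|z|=e^{-\eta}$. The identity $g_i=\mu_i+1-g_i^\sharp$ extends this convergence to $|z|=e^\eta$, hence to $\overline{\mathbb D}_\eta$. So $g_i$ is eventually zero-free there, and $\mu_{i+1}\to\mathcal T^{i+1}\mu$. By induction, $K^1,\dots,K^N$ are eventually stabilizing. Lemma 1(iv) concludes. ■

*Upper bound in (i).* Take any sequence of problems satisfying (S) with $\gamma\to0$, and let $\kappa(\zeta):=-\log g_0(e^\eta\zeta)$. By Proposition 1, $\kappa/\eta$ is locally bounded in the unit disc. On $\mathbb T$, this gives

$$\log g_0(z)=-\sqrt\gamma\,\kappa'(0)z+O(\eta\gamma),\qquad\ln Z_0=O(\eta^2\gamma).$$

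Since $\mu_0=|g_0|^2Z_0$ on $\mathbb T$,

$$\mathcal E(\mu_0)=2\sqrt\gamma\,|\kappa'(0)|+O(\eta^2\gamma).\tag{8}$$

Let $\Phi$ be a subsequential limit of $\kappa/\eta$ with $\Phi'(0)\ne0$, and substitute $z=e^\eta\zeta$ in (4). Locally uniformly in $0<|\zeta|<1$, we have $b\to-1$ by (5), and

$$a=1-e^{\kappa(\gamma/\zeta)}=-(1+o(1))\,\eta\gamma\,\Phi'(0)/\zeta .$$

Apply Lemma 2 to $(a/\gamma)(\gamma U)-W=b$ with $M=\eta$. It shows that $\operatorname{Re}\Phi-2$ does not take both signs. As $\Phi(0)=0$, we get $\operatorname{Re}\Phi\le2$, so $|\Phi'(0)|\le4$ by Carathéodory's inequality. Hence $|\kappa'(0)|\le(4+o(1))\eta$. By (8), $\ln\Gamma^0\le(8+o(1))\eta\sqrt\gamma$, which is the required bound.

*Lower bound in (i).* Fix $s\in(0,1)$ and define

$$\kappa(\zeta):=\frac{4\eta s^2\zeta}{1+s\zeta},\qquad g(z):=e^{-\kappa(\sqrt\gamma z)},\qquad\omega:=1-\frac1g .$$

As $\operatorname{Re}\kappa\le2\eta s$ for $|\zeta|\le1$, we have $|\omega|\le2\gamma^{-s}$ on $|z|=e^\eta$. On $|z|=e^{-\eta}$, $|\omega|=O(\eta\gamma)$. By the maximum principle, $\max_{\overline{\mathbb A}_\eta}|\omega\omega^\sharp|\to0$ as $\gamma\to0$.

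For small $\gamma$, the function $\mu:=g+g^\sharp-1=gg^\sharp(1-\omega\omega^\sharp)$ therefore belongs to $\mathcal M$. It satisfies $[\mu]_+=g$ and $\max_{\overline{\mathbb A}_\eta}|\mathcal T\mu-1|\to0$.

If $\max_{\overline{\mathbb A}_\eta}|\mathcal T^i\mu-1|\to0$, the two-circle argument of Lemma 4 gives $\max_{\overline{\mathbb D}_\eta}|[\mathcal T^i\mu]_+-1|\to0$. Then $\mathcal T^{i+1}\mu$ is defined and also tends to $1$. Thus $\mathcal T^N\mu$ is defined for small $\gamma$. The computation leading to (8) gives $\mathcal E(\mu)=(8s^2+o(1))\eta\sqrt\gamma$. Apply Lemma 4 and let $s\to1$.

*Proof of (ii).* The upper bound is Theorem 1. For the lower bound, let $\eta\to0$. Let $\mathcal W$ be the Wiener algebra of absolutely convergent Fourier series. We say that a family $\mu\in\mathcal M$, indexed by $\eta$, has *profile* $\nu$ if $\nu\ge0$ and $\theta\mapsto\mu(e^{\eta+\jmath\theta})$ converges to $\nu$ in $\mathcal W$.

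In that case, with $g=[\mu]_+$, the functions $g(e^{\eta+\jmath\theta})$ and $g^\sharp(e^{\eta+\jmath\theta})$ converge in $\mathcal W$ to $[\nu]_+$ and to its conjugate. Since $\operatorname{Re}[\nu]_+=(1+\nu)/2\ge1/2$, we eventually have $\operatorname{Re}g>0$ on $\overline{\mathbb D}_\eta$. By Wiener's lemma and the continuity of inversion in $\mathcal W$, $\mathcal T\mu$ has a profile proportional to $\nu/|[\nu]_+|^2$. By induction, $\mathcal T^N\mu$ is defined for small $\eta$. It remains to construct a family that has a profile and for which $\mathcal E(\mu)$ is large.

Fix $\alpha\in(0,1)$. Let $\nu\ge0$ be smooth, even, $2\pi$-periodic, of mean $1$ and zero for $\alpha\le|\theta|\le\pi$. Below, $c>0$ and the implied constants may depend on $\alpha$ and $\nu$. We use the complex variable $\theta$, with $z=e^{\jmath\theta}$.

Let $\nu_\eta$ be the convolution of $\nu$ with the kernel $G(\theta)\propto\exp(\eta^{-1/2}\cos\theta)$ of mean $1$. For $|\operatorname{Im}\theta|\le2\eta$, we have $G(\theta)=G(\operatorname{Re}\theta)(1+O(\sqrt\eta))$. In this strip, $\nu_\eta$ is therefore bounded and has positive real part, and it is $O(e^{-c/\sqrt\eta})$ when $2\alpha\le|\operatorname{Re}\theta|\le\pi$. Moreover, $\nu_\eta(\cdot-\jmath\eta)\to\nu$ in $C^1$.

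With $\sigma:=2(1+2\alpha)\eta/\pi$, define

$$\Psi(\theta):=e^{(\pi-3\alpha)/\sigma}\sum_{k\in2\mathbb Z+1}\operatorname{sech}\frac{\theta-k\pi}\sigma .$$

In the strip $|\operatorname{Im}\theta|\le(1+\alpha)\eta$, the quantity $|\operatorname{Im}\theta|/\sigma$ stays below a constant smaller than $\pi/2$. Hence $\operatorname{Re}\Psi>0$ there, and $\Psi=O(e^{-\alpha/\sigma})$ when also $|\operatorname{Re}\theta|\le2\alpha$. It follows that $\nu_\eta e^{-\Psi}-\nu_\eta=O(e^{-c/\sqrt\eta})$ in the whole strip. By Cauchy's estimate, this difference tends to $0$ in $C^1$ on the line $\operatorname{Im}\theta=-\eta$.

Convergence in $C^1$ implies convergence in $\mathcal W$. Therefore $\mu:=\nu_\eta e^{-\Psi}/\langle\nu_\eta e^{-\Psi}\rangle$ belongs to $\mathcal M$ and has profile $\nu$. Since $\max_{\mathbb T}\mu\ge1$ and $\langle\ln\nu_\eta\rangle\le0$,

$$\mathcal E(\mu)\ge\langle\Psi\rangle+o(1)=\frac\sigma2e^{(\pi-3\alpha)/\sigma}+o(1).$$

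Lemma 4 gives $\liminf\,2\eta\ln\ln\underline\Gamma_N\ge\pi(\pi-3\alpha)/(1+2\alpha)$. Let $\alpha\to0$. ■

### D. Proof of Theorem 3

By Theorem 1, we may assume that $\eta$ is smaller than a suitable absolute constant. Set

$$D:=\lceil20\eta^{-1}\ln(1/\eta)\rceil,\quad L:=6\ln D,\quad N:=\lceil D^2\ln^3D\rceil,\quad T:=\lceil\pi D\rceil N .$$

Then $T+1\le\tau^4$. For $0\le i\le T$, Proposition 1 thus applies to $\psi_i:=\log g_i$, and $Z_i$ is holomorphic and zero-free in $\mathbb A_\eta$. All the indices below lie in this range. For $z=e^{\jmath\theta}\in\mathbb T$, define

$$\xi_i(\theta):=\ln Z_i(z)\le0,\qquad\delta_i(\theta):=\operatorname{Re}\big(z\psi_i'(z)\big).$$

We show that the set on which $\xi_i$ is not very negative spreads around the circle at a definite speed.

*Step 1: smoothness.* On $|z|=e^{\eta/2}$, we have $|\psi_i|\le C\eta^{-3}$. So the Taylor polynomial $q$ of $\psi_i$ of degree $D$ satisfies

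$$|\psi_i-q|\le C\eta^{-4}e^{-D\eta/4}\le C\eta\qquad\text{for }|z|\le e^{\eta/4}.$$

Since $|\operatorname{Im}\psi_i|<\pi/2$ on $\mathbb T$, Szegő's inequality gives $|q'|\le CD$ on $\mathbb T$. As $\deg q'<D$, a bound of the same form holds for $|z|\le e^{3/D}$. Cauchy's estimate gives $|\psi_i'-q'|\le C$ there. By Lemma 1(iii), $1/2\le|g_i|\le CD$ for $|z|\le e^{-1/D}$. Integrating $\psi_i'$ along radii, we obtain

$$|\psi_i'|\le CD,\qquad|g_i|\le CD,\qquad|\omega_i|\le C\qquad\text{for }|z|\le e^{3/D}.\tag{9}$$

*Step 2: a sign condition.* By (9), $\delta_i\le CD$ everywhere. We claim that

$$\xi_i(\theta)<-L\quad\Longrightarrow\quad\delta_i(\theta)\le-1/4.\tag{10}$$

This is an approximate boundary Schwarz lemma. Let $\varphi:=\omega_i/z$ and $E(\theta,s):=1-|\varphi(e^{-s+\jmath\theta})|^2$ for $s\ge0$. The function $E$ is nonnegative and equals $Z_i$ at $s=0$. By (9) and Cauchy's estimates, its second derivatives are bounded by $CD^2$. Taylor's formula then gives, at $s=0$,

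$$\partial_sE\ge-CD\sqrt{Z_i},\qquad|\partial_\theta E|\le CD\sqrt{Z_i}.$$

With $\chi:=z\varphi'/\varphi$, these derivatives equal $2|\varphi|^2\operatorname{Re}\chi$ and $2|\varphi|^2\operatorname{Im}\chi$. At a point where $Z_i<D^{-6}$, we therefore have

$$\operatorname{Re}\chi\ge-CD^{-2},\qquad|\operatorname{Im}\chi|\le CD^{-2},\qquad\mu_i=|g_i|^2Z_i\le CD^{-4}.$$

Since $z\psi_i'=(1+\chi)(g_i-1)$,

$$\delta_i=(1+\operatorname{Re}\chi)\frac{\mu_i-1}2-\operatorname{Im}\chi\operatorname{Im}g_i\le-\frac12+\frac CD,$$

which proves (10).

*Step 3: approximate monotonicity.* Let $i<m$ and $w:=\xi_i-\xi_m$. By Lemma 1(ii), $w$ differs from $2\sum_{l=i+1}^m\ln|g_l|$ by a constant. The radial derivative of its harmonic extension is therefore

$$2\sum_{l=i+1}^m\delta_l(\theta)=\frac1{2\pi}\int_0^\pi\frac{2w(\theta)-w(\theta+s)-w(\theta-s)}{1-\cos s}\,ds.\tag{11}$$

The integral formula can be checked on each Fourier mode.

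Let $\theta$ maximize $w$, so that (11) is nonnegative. By Step 2, at least $(m-i)/(CD)$ of the indices $l\in(i,m]$ satisfy $\xi_l(\theta)\ge-L$. For the largest of them, using $\xi_i\le0$,

$$m-l\le\Big(1-\frac1{CD}\Big)(m-i),\qquad\max(\xi_i-\xi_m)\le L+\max(\xi_l-\xi_m).$$

Repeat the argument with $l$ in place of $i$. If $m-i\le N$, the index $m$ is reached after at most $1+CD\ln N$ repetitions. Thus there is a number $\Delta$, with $L\le\Delta\le CD\ln^2D$, such that

$$\xi_m\ge\xi_i-(\Delta-L)\qquad\text{whenever }0\le m-i\le N.\tag{12}$$

*Step 4: spreading.* We claim that

$$\xi_i(\theta_0)\ge-\Delta\ \text{ and }\ |\theta-\theta_0|\le1/D\quad\Longrightarrow\quad\xi_{i+N}(\theta)\ge-\Delta.\tag{13}$$

Let $m=i+N$ and $w=\xi_i-\xi_m$. By (12), $w\le\Delta$ everywhere and $\xi_m(\theta_0)\ge-2\Delta$. By (9), the functions $C-\ln|Z_i|$ and $C-\ln|Z_m|$ are positive and harmonic in $\mathbb A_{3/D}$. Harnack's inequality and interior derivative estimates give $|w|\le C\Delta$ and $|w''|\le CD^2\Delta$ on $[\theta_0-2/D,\theta_0+2/D]$.

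Split the integral (11) at $s=1/D$. Its numerator is at least $-CD^2\Delta s^2$ on the first part and at least $-C\Delta$ on the second. Hence

$$\sum_{l=i+1}^m\delta_l(\theta)\ge-CD\Delta>-N/4 .$$

By (10), $\xi_l(\theta)\ge-L$ for some $l\in(i,m]$. Then (12) gives $\xi_m(\theta)\ge-\Delta$, which proves (13).

*Step 5: conclusion.* Since $\max_{\mathbb T}\mu_0\ge1$, (9) gives $\max\xi_0\ge-2\ln(CD)\ge-\Delta$. Applying (13) $\lceil\pi D\rceil$ times, we find $-\Delta\le\xi_T\le0$ on the whole circle.

The function $\ln\mu_0$ differs from $\xi_T+2\sum_{l=0}^T\ln|g_l|$ by a constant, and $\langle\ln|g_l|\rangle=0$. By Lemma 1(iv) and (9),

$$\ln\Gamma^0\le\Delta+2(T+1)\ln(CD)\le CD^3\ln^4D\le C\tau^3\ln^7(2\tau).\qquad\blacksquare$$
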